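# A Constraint-Reduced Algorithm for Sparse Semidefinite Optimization Problems with Complexity Governed by the Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint-reduced method ignores most blocks of a semidefinite program, but it must still test them for feasibility from time to time. We study how many tests are needed. Suppose that the $p$ blocks fall into groups, and that the $p_g$ blocks of group $g$ involve only a given set of $d_g$ of the $m$ variables. These sets may overlap arbitrarily. For problems on a box with a known feasible ball of radius $r$, we develop a randomized polynomial-time interior point method that accesses the blocks only through yes/no tests. With probability at least $0.9$, it finds an $\epsilon$-optimal feasible point using
$$O\Big(L\log(pmL)\sum_g p_g\sqrt{d_g}\Big)+\sum_g \mathrm{poly}(d_g,L)$$
tests, where $L=\log(4pm/(r\epsilon))$. If the interaction graph of the variables has treewidth or degeneracy $k\ge1$, this is $\tilde O(p\sqrt k\,L)+m\,\mathrm{poly}(k,L)$. We also show that the first term is optimal for black-box methods, up to factors polylogarithmic in $pm$, when $d_g$ exceeds a constant multiple of $\log(p_gd_g)$ and $2^{-\sqrt{d_g}}\le\epsilon\le m^{-3}$ for every $g$.

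**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Sparsity, Oracle complexity.

**AMS Classification:** 90C22, 90C51, 90C60

## 1 Introduction

A constraint-reduced interior point method (IPM) builds its Schur complement matrix from a few constraints and leaves the others out [1]. Park and O'Leary [2] obtained polynomial convergence for such a method in semidefinite programming (SDP), and Park [3] added superlinear convergence. In these algorithms the omitted blocks are still examined in every iteration, and the saving is measured by experiment. This paper asks how often a block has to be examined at all.

For $p$ blocks and $m$ variables, several answers are known. Cutting plane methods [4, 5] make $\tilde O(m\log(1/\epsilon))$ passes over the blocks, and Clarkson's sampling method [6] makes $O(m)$ passes. Carmon et al. [7] remove the dependence on $m$ at the price of a polynomial dependence on $1/\epsilon$. When the data are available explicitly, the barriers of Lee and Sidford [8] and of Song and Zhang [9] give $\tilde O(\sqrt m\log(1/\epsilon))$ iterations for linear programming and SDP, respectively.

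Large block problems are usually sparse. Park [3] mentions the conversion of Fukuda et al. [10], which produces many blocks with few variables in each. For black-box problems of this kind, the best published bound we know is due to Dong et al. [11]. If the $j$-th component depends on $m_j$ variables, then $\tilde O(\sum_j m_j\log(1/\epsilon))$ oracle calls suffice, and this is nearly optimal in the worst case.

We show that, when many blocks share a set of $d$ variables, each needs only about $\sqrt d\,\log(1/\epsilon)$ tests on average, however these variables are coupled to the rest of the problem (Theorem 4.1). There is an additional cost of $\mathrm{poly}(d,L)$ tests for each such set. Neither cost depends on the orders of the blocks, and $m$ enters only through logarithms. The result needs a bounding box and a known feasible ball. It improves on [11] when each set is shared by enough blocks and $\sqrt d$ is well below their numbers of variables. Theorem 5.1 gives a matching lower bound for black-box methods in the range stated in the abstract.

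The algorithm gives each group its own barrier and its own clock. The barrier is the entropic barrier [12, 13] of a small random sample of the group. Its exponential family supplies random test points, and a block that accepts these points contains a whole Dikin ellipsoid. The group is not tested again until its own variables have crossed a fixed fraction of that ellipsoid.

Several ingredients come from earlier work. Sampling constraints and then adding the violated ones is Clarkson's idea [6]. Abernethy and Hazan [14] connected the entropic barrier with sampling algorithms. Lazy updates of weighted barriers are used in robust IPMs [15, 16], which need an explicit barrier for every block. The lower bound combines Nemirovski's chain [17], the wall of Bubeck et al. [18], and the hiding of links among many components in [7].

Sect. 2 states the problem, and Sect. 3 presents the algorithm. Sect. 4 bounds its number of tests, and Sect. 5 proves the lower bound. Sect. 6 lists what remains open.

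## 2 Block-constrained SDP with Sparse Blocks

We consider the dual SDP
$$\max_y\ b^Ty\quad\text{s.t.}\quad Z_j(y)=C_j-\sum_{k=1}^m y_kA_{kj}\succeq0\ \ (j=1,\dots,p),\qquad \|y\|_\infty\le1. \tag{1}$$
Let $K_j=\{y:Z_j(y)\succeq0\}$, and let $K$ be the feasible set. A *test* of block $j$ at $y$ decides whether $y\in K_j$, for example by a Cholesky factorization. An *$\epsilon$-solution* is a point of $K$ whose value is within $\epsilon\le1$ of the optimum. The algorithm uses only that each $K_j$ is closed and convex, so blocks may also have private variables.

**Assumption 2.1 (Slater condition).** *$\|b\|\le1$, and $r\mathbb B\subseteq K$ for a known $r\in(0,1]$.*

**Assumption 2.2 (Sparsity patterns).** *We are given sets $I_1,\dots,I_G$ that cover $\{1,\dots,m\}$, with $G\le p+m$, and a partition of the blocks into $G$ possibly empty groups. The $p_g$ blocks of group $g$ depend only on the $d_g=|I_g|$ variables in $I_g$.*

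We regard a block of group $g$ as a subset of $\mathbb R^{I_g}$. Table 1 collects the notation. Logarithms are natural.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\Vert u\Vert$, $\mathbb B$ | Euclidean norm and its unit ball |
| $\Vert u\Vert_H$, $\Vert u\Vert_H^*$ | $(u^THu)^{1/2}$ and $(u^TH^{-1}u)^{1/2}$ |
| $\Vert u\Vert_z$, $\Vert u\Vert_z^*$ | The same norms with $H=\nabla^2F(z)$ |
| depth of $z$ in $D$ | Distance from $z$ to the boundary of $D$ |
| $L$ | $\log(4pm/(r\epsilon))$ |

## 3 Constraint-reduced Method

### 3.1 The entropic barrier

Let $D$ be a convex body with $r\mathbb B\subseteq D\subseteq[-1,1]^d$. Put $f(\xi)=\log\int_De^{\xi^Tu}\,du$, and let $F$ be the conjugate of $f$. Then $f$ is self-concordant, and $F$ is a $d$-self-concordant barrier for $D$ [12, 13]. For $z\in\operatorname{int}D$, the distribution $\mu_z$ on $D$ with density
$$\exp\big(\nabla F(z)^T(u-z)+F(z)\big)$$
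has mean $z$ and covariance $\nabla^2F(z)^{-1}$.

We use the following standard properties [19, Chap. 4], with $R=\|u-z\|_z$.

- **(S1)** If $R<1$, then $u\in\operatorname{int}D$ and $(1-R)\|\cdot\|_z\le\|\cdot\|_u\le\|\cdot\|_z/(1-R)$.
- **(S2)** If $R<1$, then $\|\nabla F(u)-\nabla F(z)-\nabla^2F(z)(u-z)\|_z^*\le R^2/(1-R)$.
- **(S3)** If $u\in\operatorname{int}D$, then $(\nabla F(u)-\nabla F(z))^T(u-z)\ge R^2/(1+R)$.
- **(S4)** $\|\nabla F(z)\|_z^*\le\sqrt d$, and $\nabla F(z)^T(u-z)\le d$ for $u\in D$.

**Lemma 3.1 (Approximate gradients).** *If $\|\xi-\nabla F(z)\|_z^*\le1/2$ and $u\in D$, then*
$$\xi^T(u-z)+\tfrac12\|u-z\|_z\le4d.$$

*Proof.* Let $x=(z+u)/2$. By (S4), $\nabla F(x)^T(u-z)\le2d$. By (S3),
$$(\nabla F(x)-\nabla F(z))^T(u-z)\ge\frac{R^2}{2+R}\ge R-2.$$
Hence $\nabla F(z)^T(u-z)\le4d-R$. Replacing $\nabla F(z)$ by $\xi$ adds at most $R/2$. □

**Lemma 3.2 (Certificate).** *If a closed convex set $C$ has $\mu_z(C)\ge0.9$, then $C\supseteq\{u:\|u-z\|_z\le1/4\}$.*

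*Proof.* Otherwise there is an $a$ with $\|a\|_z^*=1$ and $a^T(u-z)<1/4$ on $C$. Under $\mu_z$, the variable $X=a^T(u-z)$ is log-concave with mean 0 and variance 1. Such a variable has $\Pr(X\ge0)\ge1/e$ and density at most 1 [20, Sect. 5]. So $\Pr(X\ge1/4)\ge1/e-1/4>0.1$, a contradiction. □

Fix $\eta=10^{-4}$.

**Lemma 3.3 (Local estimates).** *Let $\Lambda\ge1+\log d$, $r\ge e^{-\Lambda}$ and $n\le\Lambda$, and let $z$ have depth at least $e^{-\Lambda}$ in $D$. There are a polynomial $Q(d,\Lambda)\ge d$ and a polynomial-time randomized procedure that makes at most $Q(d,\Lambda)$ membership tests of $D$. Outside an event of probability $e^{-\Lambda}$, it returns $v$, $H$, and $n$ independent samples from a distribution $\mu_{\hat z}$, where*
$$\|v-\nabla F(z)\|_z^*\le\eta,\qquad(1-\eta)\nabla^2F(z)\preceq H\preceq(1+\eta)\nabla^2F(z),\qquad\|\hat z-z\|_z\le\eta.$$
*The density of $\mu_{\hat z}$ is at most $e^{2d\Lambda}$.*

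*Proof.* See the Appendix. □

### 3.2 Constraint-reduced algorithm

We use the parameters
$$\rho=\tfrac1{50},\qquad Q_g=Q(d_g,\Lambda),\qquad\delta_g=\frac1{10^6\Lambda^2Q_gd_g},\qquad N_g=\Big\lceil\frac{5d_g\Lambda}{\delta_g}\Big\rceil,$$
$$V=2\sum_g(p_g+N_gQ_g)\sqrt{d_g},\qquad h=\frac1{4000\sqrt V},\qquad\theta_0=\frac r{10mV}.$$
Since $\log V=O(\log(pm\Lambda))$, we can choose $\Lambda=O(L)$ and $n=O(\log(pmL))$ such that
$$n\le\Lambda,\qquad0.9^n\le\frac1{10^5\Lambda V},\qquad e^\Lambda\ge\frac{10^6m\Lambda^2V^2}{r^2\epsilon}. \tag{2}$$

The algorithm maintains a list of *terms*. A term $i$ belongs to a group $g$. It has dimension $d_i=d_g$, variables $z_i=P_iy$, where $P_i$ restricts to $I_g$, and a body $D_i$ with entropic barrier $F_i$. It also has a cost $\kappa_i$ and a weight
$$w_i=\kappa_i/\sqrt{d_i}\ge1.$$
There are two kinds of terms.

- The *group term* of $g$ is built from $N_g$ independent uniform draws from the group, or from none if the group is empty. Its body is the intersection of the drawn blocks with $[-1,1]^{I_g}$, and $\kappa_i=p_g+N_gQ_g$.
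- A *block term* has $D_i=K_j\cap[-1,1]^{I_g}$ for a single block $j$, and $\kappa_i=Q_g$.

A block is *inactive* if it was not drawn and has no block term.

Each term stores an anchor $a_i$, estimates $v_i,H_i$ made at $a_i$, a multiplier $\xi_i$, and a residual $e_i$. It also stores the length $s_i$ of its last step and the distance $\ell_i$ traveled since the anchor was set. The reduced Schur complement matrix is
$$M=\sum_iw_iP_i^TH_iP_i.$$

---

**Algorithm 1** Refresh$(i)$

1. Set $a_i=z_i$ and $\ell_i=s_i=0$. Obtain $v_i$, $H_i$ and $n$ samples from Lemma 3.3. Set $e_i=\xi_i-v_i$.
2. If $i$ is a group term, test every inactive block of its group at the $n$ samples. For each block that fails a test:
   - (a) Create a block term $j$ with anchor $z_i$ and estimates $v_j,H_j$ from Lemma 3.3. Set $\xi_j=v_j$, $e_j=0$ and $\ell_j=s_j=0$.
   - (b) Subtract $(w_j/w_i)v_j$ from both $\xi_i$ and $e_i$.

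---

**Algorithm 2** SDP:ReducedSparse

1. Set $y=0$. Create the group terms and refresh each of them. Then reset $\xi_i=v_i$ and $e_i=0$ for all terms.
2. Put $c=\sum_iw_iP_i^T\xi_i-\theta_0b$, and define
$$\theta_t=(1+h)^t\theta_0,\qquad\lambda_t=(1-h)^tc+\theta_tb.$$
3. For $t=0,1,\dots$, while $\theta_t<10V/\epsilon$:
   - (a) **(Correction)** Set $q_i=\min\{1,\ s_i/(2\|e_i\|_{H_i}^*)\}\,e_i$, with $q_i=0$ if $e_i=0$.
   - (b) **(Direction)** Solve $M\Delta y=\lambda_{t+1}-\lambda_t+\sum_iw_iP_i^Tq_i$.
   - (c) **(Update)** Add $\Delta y$ to $y$. For each term, add $H_iP_i\Delta y-q_i$ to $\xi_i$ and subtract $q_i$ from $e_i$. Set $s_i=\|P_i\Delta y\|_{H_i}$ and add $s_i$ to $\ell_i$.
   - (d) **(Refresh)** Call Refresh$(i)$ for every term with $\ell_i\ge\rho$.
4. Return $y$.

---

In step 3(a), a term removes its residual in proportion to its own motion. A term that does not move is neither tested nor corrected. This is why constant accuracy suffices in Lemma 3.3, whatever the size of the whole problem.

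## 4 Convergence and the Number of Tests

We first analyze a run in which the random choices behave well. We bound the probability of failure afterward.

**Condition 4.1 (Requirement on the random choices).**

- *(a) Every call of Lemma 3.3 at a point of depth at least $e^{-\Lambda}$ succeeds.*
- *(b) Every sample of a group term violates at most $\delta_gp_g$ blocks of its group.*
- *(c) Every block that passes all $n$ tests of a refresh has $\mu_{\hat z}(K_j)\ge0.9$.*

We show that the following invariants hold under this condition:
$$\sum_iw_iP_i^T\xi_i=\lambda_t, \tag{3}$$
$$\xi_i=v_i+H_i(z_i-a_i)+e_i,\qquad\|z_i-a_i\|_{H_i}\le\ell_i\le1.1\rho,\qquad\|e_i\|_{H_i}^*\le\rho/4, \tag{4}$$
$$\sum_iw_id_i=\sum_i\kappa_i\sqrt{d_i}\le V. \tag{5}$$
Lemmas 4.1–4.4 derive consequences of (3)–(5), and Lemma 4.5 closes the induction. Local norms attached to term $i$ refer to $F_i$.

### 4.1 Feasibility and centrality

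**Lemma 4.1 (Centrality).** *Under (4), $z_i\in\operatorname{int}D_i$ and*
$$\|\xi_i-e_i-\nabla F_i(z_i)\|_{z_i}^*\le0.0007,\qquad\|\xi_i-\nabla F_i(z_i)\|_{z_i}^*\le0.01.$$
*If $i$ is a group term, every inactive block of its group contains $\{u:\|u-z_i\|_{z_i}\le1/5\}$. In particular, $y\in K$.*

*Proof.* By (4), $R=\|z_i-a_i\|_{a_i}\le0.023$, so $z_i$ is interior by (S1). By (S2) and Lemma 3.3,
$$\|v_i+H_i(z_i-a_i)-\nabla F_i(z_i)\|_{a_i}^*\le\eta+\eta R+\frac{R^2}{1-R}\le0.00065.$$
Changing norms by (S1) gives the first bound. Adding $e_i$ gives the second.

By Condition 4.1(c) and Lemma 3.2, an inactive block contains every $u$ with $\|u-\hat z\|_{\hat z}\le1/4$, where $\hat z$ comes from the last refresh. If $\|u-z_i\|_{z_i}\le1/5$, then
$$\|u-\hat z\|_{a_i}\le\frac{0.2}{1-R}+R+\eta\le0.23.$$
By (S1), $\|u-\hat z\|_{\hat z}\le1/4$. □

**Lemma 4.2 (Gap and depth).** *Under (3)–(5), every $x\in K$ satisfies*
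$$\lambda_t^T(x-y)+\tfrac12\sum_iw_i\|P_ix-z_i\|_{z_i}\le4V. \tag{6}$$
*Moreover, each ellipsoid $\{u:\|u-z_i\|_{z_i}\le1/5\}$ contains the ball of radius $e^{-\Lambda}$ around $z_i$.*

*Proof.* Apply Lemma 3.1 with $u=P_ix$, multiply by $w_i$, and sum. With (3) and (5), this gives (6).

At the start, Lemma 3.1 with $z=0$ gives $\|v_i\|\le4d_i/r$. Hence
$$\|c\|\le5V/r,\qquad\|\lambda_t\|\le25V/(r\epsilon). \tag{7}$$
Since $\|x-y\|\le2\sqrt m$, (6) implies
$$\|P_ix-z_i\|_{z_i}\le\Gamma:=108\sqrt m\,V/(r\epsilon).$$
Taking both $x$ and $-x$ in $r\mathbb B$, we obtain $\|u\|_{z_i}\le\Gamma\|u\|/r$ for all $u$. Finally, $r/(5\Gamma)\ge e^{-\Lambda}$ by (2). □

### 4.2 Number of refreshes

**Lemma 4.3 (Step length).** *If (3)–(5) held before this step and all earlier steps, then*
$$\|\Delta y\|_M=\Big(\sum_iw_is_i^2\Big)^{1/2}\le8h\sqrt V=\rho/10,$$
*where the $s_i$ are the values set in step 3(c).*

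*Proof.* By (S4) and Lemma 4.1, $\|\xi_i\|_{H_i}^*\le2\sqrt{d_i}$. Then (3), (5) and the Cauchy–Schwarz inequality give $\|\lambda_t\|_M^*\le2\sqrt V$.

A distribution on $[-1,1]^{d_i}$ has covariance at most $d_iI$. So $H_i\succeq I/(2d_i)$, and $M\succeq I/(2m)$ because the patterns cover all variables. Put $c_t=(1-h)^tc$ and $b_t=\theta_tb$. By (7),
$$\|c_t\|_M^*\,\|b_t\|_M^*\le2m\theta_0\|c\|\le1,$$
so one of the two factors is at most 1. Since $\lambda_t=b_t+c_t$ and $\lambda_{t+1}-\lambda_t=h(b_t-c_t)$,
$$\|\lambda_{t+1}-\lambda_t\|_M^*\le h(\|\lambda_t\|_M^*+2)\le4h\sqrt V.$$

Each $\|q_i\|_{H_i}^*$ is at most half of the previous step length of term $i$. Therefore $\|\sum_iw_iP_i^Tq_i\|_M^*$ is at most half of the $M$-norm of the previous step, measured at that step. Induction on $t$ gives $\|\Delta y\|_M\le4h\sqrt V+4h\sqrt V$. □

**Lemma 4.4 (Cost of refreshes).** *As long as (3)–(5) have held before each step, the sum of $\kappa_i$ over all calls of Refresh$(i)$ in step 3(d) is at most $800\Lambda V$.*

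*Proof.* We have $\kappa_i^2/w_i=\kappa_i\sqrt{d_i}$. So in one step, by (5) and Lemma 4.3,
$$\sum_i\kappa_is_i\le\Big(\sum_i\kappa_i\sqrt{d_i}\Big)^{1/2}\Big(\sum_iw_is_i^2\Big)^{1/2}\le8hV.$$
By (2), $10V/(\epsilon\theta_0)\le e^\Lambda$, so there are at most $2\Lambda/h$ steps. A term travels at least $\rho$ before each refresh. The sum is therefore at most $16\Lambda V/\rho=800\Lambda V$. □

**Lemma 4.5 (Invariants).** *Under Condition 4.1, (3)–(5) hold throughout the run, and Lemma 3.3 is called only at points of depth at least $e^{-\Lambda}$.*

*Proof.* We argue by induction over steps and refreshes. The initial depths are at least $r$, and (3) and (4) hold at $t=0$ by construction.

*Steps.* Steps 3(b) and 3(c) preserve (3) and the identity in (4), and they do not increase $\|e_i\|_{H_i}^*$. Before a step, $\ell_i<\rho$. Lemma 4.3 gives $s_i\le\rho/10$, so $\ell_i\le1.1\rho$ afterward.

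*Refreshes.* Suppose that term $i$ is refreshed in step 3(d). Its depth is sufficient by Lemma 4.2. Its steps since the anchor was set, except the last, have total length at least $0.9\rho$. Step 3(a) has thus been able to remove a residual of norm $0.45\rho>\rho/4$, so the old residual is zero. By Lemmas 4.1 and 3.3, the new residual $\xi_i-v_i$ has norm at most $0.001$.

Now let $i$ be a group term, and let $j$ be a block term created in this refresh. The block was inactive until now. By Lemma 4.1,
$$D_j\supseteq\{u:\|u-z_i\|_{z_i}\le1/5\},$$
where the norm is that of $F_i$. By Lemma 4.2, $z_i$ has sufficient depth in $D_j$. Lemma 3.1 for $F_j$ gives $v_j^T(u-z_i)\le4d_g$ on this ellipsoid. Hence $\|v_j\|_{z_i}^*\le20d_g$, again in the norm of $F_i$.

By Condition 4.1(b), at most $n\delta_gp_g$ block terms are created. Each has $w_j/w_i\le Q_g/p_g$. So step 2(b) changes $e_i$ by a vector of norm at most $21n\delta_gQ_gd_g<0.001$, and (4) holds. That step also cancels the contribution of the new terms to (3).

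*Total weight.* The group terms contribute $V/2$ to (5). One refresh of a group term $i$ adds at most
$$n\delta_gp_gQ_g\sqrt{d_g}\le\frac{\kappa_i}{10^6\Lambda}.$$
The initial refreshes have total cost at most $V/2$. By Lemma 4.4, those up to and including the current step have total cost at most $800\Lambda V$. Thus the block terms contribute at most $V/1000$, and (5) holds. □

### 4.3 Main theorem

**Theorem 4.1 (Number of tests).** *Under Assumptions 2.1 and 2.2, Algorithm SDP:ReducedSparse returns an $\epsilon$-solution of (1) with probability at least $0.9$. It makes*
$$O\Big(L\log(pmL)\sum_{g=1}^Gp_g\sqrt{d_g}\Big)+\sum_{g=1}^G\mathrm{poly}(d_g,L) \tag{8}$$
*block tests and $\mathrm{poly}(p,m,L)$ further real arithmetic operations.*

*Proof.* Assume first Condition 4.1. The output is feasible by Lemma 4.1. At termination, (7) gives
$$(1-h)^t\|c\|\le\frac{\theta_0}{\theta_t}\|c\|\le\frac{\epsilon}{20mV}.$$
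So (6) at an optimal point $y^*$ yields $\theta_tb^T(y^*-y)\le5V$. Since $\theta_t\ge10V/\epsilon$, the output is an $\epsilon$-solution.

Creating or refreshing a block term takes $Q_g=\kappa_i$ tests. Refreshing a group term takes at most $N_gQ_g+np_g\le n\kappa_i$ tests, apart from the creation of block terms. By (5) and Lemma 4.4, the sum of $\kappa_i$ over all creations and refreshes is at most $801\Lambda V$. There are thus at most $801n\Lambda V$ tests, which is (8). There are $O(\Lambda\sqrt V)$ steps, each with one linear system of order $m$. We stop the algorithm if it exceeds these budgets.

It remains to bound the probability of a first violation of Condition 4.1. The counts above are valid until that moment.

For (a), there are at most $801\Lambda V$ calls, and each fails with probability at most $e^{-\Lambda}$.

For (b), let $X_g$ be the set of points of $[-1,1]^{I_g}$ that violate more than $\delta_gp_g$ blocks of group $g$, and let $D$ be the body of the group term. A fixed point of $X_g$ lies in $D$ with probability at most $e^{-\delta_gN_g}$. Hence
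$$\mathbb E\,\mathrm{vol}(X_g\cap D)\le2^{d_g}e^{-5d_g\Lambda}\le e^{-4d_g\Lambda}.$$
Except with probability $e^{-\Lambda}$, this volume is at most $e^{-3d_g\Lambda}$. In that case the density bound of Lemma 3.3 shows that each sample lies in $X_g$ with conditional probability at most $e^{-\Lambda}$. There are at most $V$ groups and $801\Lambda^2V$ samples.

For (c), there are at most $801\Lambda V$ pairs of a refresh and a tested block. Each pair violates (c) with conditional probability at most $0.9^n$.

By (2), these probabilities sum to less than $0.1$. □

Assumption 2.2 can be read off from the sparsity of the data. In the *interaction graph*, two variables are adjacent if some block involves both. The graph has *degeneracy* at most $k$ if its vertices can be ordered so that each has at most $k$ later neighbors. Degeneracy is at most treewidth.

**Corollary 4.1 (Treewidth and degeneracy).** *Suppose that Assumption 2.1 holds and the interaction graph has degeneracy at most $k\ge1$. Then an $\epsilon$-solution can be found with probability at least $0.9$ using*
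$$O\big(p\sqrt k\,L\log(pmL)\big)+m\,\mathrm{poly}(k,L)$$
*tests.*

*Proof.* Find such an ordering by repeatedly removing a vertex of minimum degree. Let $I_g$ consist of variable $g$ and its later neighbors. The variables of a block form a clique, so they lie in the pattern of the earliest one. Apply Theorem 4.1 with $G=m$ and $d_g\le k+1$. □

## 5 Lower Bound

For the lower bound we allow a stronger oracle. Each block is given by inequalities $a^Ty\le1$. On a query $(j,y)$, the oracle returns a normal $a$ of block $j$ that maximizes $a^Ty$. This answers a test and also supplies a cutting plane.

**Theorem 5.1 (Necessary number of tests).** *Let the patterns be disjoint, and let $p_g\ge1$. Put $L_g=\log(400p_gd_g^2)$, and assume $d_g\ge6400L_g$ for every $g$. Let $r=1/m$ and $\epsilon\le m^{-3}$. Any randomized algorithm that accesses the blocks only through the oracle and returns an $\epsilon$-solution with probability at least $1/2$ on every instance needs*
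$$\Omega\Big(\sum_gp_g\min\Big\{\sqrt{d_g/L_g}\,\log(1/\epsilon),\ d_g/L_g\Big\}\Big)$$
*queries in the worst case.*

Thus the first term of (8) is optimal up to factors polylogarithmic in $pm$ if also $\epsilon\ge2^{-\sqrt{d_g}}$ for every $g$. The whole of (8) is optimal in this sense if, in addition, each $p_g$ exceeds a fixed polynomial in $d_g$ and $L$.

### 5.1 The instance

We construct one group and write $p,d$ for $p_g,d_g$. Put
$$\beta=2\sqrt{L_g/d}\le\tfrac1{40},\qquad N=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{10\beta},\ \frac1{16\beta^2}\Big\}\Big\rfloor,\qquad\zeta=\tfrac12(1+\beta)^{-N}.$$
The hypotheses give $100\le N\le d/2$. Let $u_1,\dots,u_N$ be uniformly random orthonormal vectors in $\mathbb R^d$. The objective is to maximize $u_1^Ty$.

*The wall.* Fix a compact set $\mathcal G\subseteq\mathbb B$ that is $(\zeta\beta/2)$-dense in $\mathbb B$. Define
$$\mathcal A_t=\{a\in\mathcal G:|a^Tu_i|\le\beta\text{ for }i\le t\},\qquad\Omega_t=\{y:a^Ty\le1-\zeta\text{ for }a\in\mathcal A_t\},$$
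$$W_t=\mathrm{conv}\big(\mathbb B\cup\{\pm u_i/\beta:i\le t\}\big).$$
The polar of $W_t$ is $W_t^\circ=\{a\in\mathbb B:|a^Tu_i|\le\beta\text{ for }i\le t\}$. It contains both $\mathcal A_t$ and $\beta\mathbb B$. For $a\in W_t^\circ$, some point of $\mathcal G$ lies within $\zeta\beta/2$ of $(1-\zeta/2)a$, and this point belongs to $\mathcal A_t$. So the support function of $\mathcal A_t$ is at least $1-\zeta$ times that of $W_t^\circ$. Therefore
$$(1-\zeta)W_t\subseteq\Omega_t\subseteq W_t. \tag{9}$$

*The links.* Define the affine functions
$$\alpha_i=u_i^Ty,\qquad R_i=1-\beta\sum_{k\le i}\alpha_k,\qquad E_i=\alpha_i-R_i.$$
For $1\le i<N$, link $i$ is the inequality $E_{i+1}\ge(1+4\beta)E_i$. Equivalently,
$$(1+\beta)\alpha_{i+1}-(1+4\beta)\alpha_i+4\beta R_i\ge0. \tag{10}$$
When (10) is written as $a^Ty\le1$, its normal has $\|a\|\le1/\beta$.

Choose $j_1,\dots,j_{N-1}$ independently and uniformly from $\{1,\dots,p\}$. Block $j$ is the intersection of $\Omega_N$ with the links $i$ such that $j_i=j$. The oracle breaks ties in favor of wall normals, in lexicographic order, and then by link index.

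The feasible set lies between $\beta\mathbb B$ and $\beta^{-1}\mathbb B$. After scaling by $\beta$, it lies in the unit box and contains the ball of radius $\beta^2\ge1/m$. We work with the unscaled set.

The point $\bar y=\sum_i(1+\beta)^{-i}u_i$ has $E_i=0$ for all $i$, and $\beta\sum_i|\alpha_i|\le1-\zeta$. It is feasible by (9).

If $\mathcal G$ is finite, the blocks are diagonal blocks of (1), of order exponential in $d$. If $\mathcal G=\mathbb B$, they are second-order cone constraints with $O(d)$ private variables. The proof covers both choices.

### 5.2 Proof of the lower bound

Let $y^\perp$ be the component of $y$ orthogonal to $u_1,\dots,u_t$. Call $y$ *$t$-generic* if $|u_i^Ty|\le\beta\|y^\perp\|$ for all $i>t$.

**Lemma 5.1 (Generic points).** *Let $t<N$, and let $y\in W_t$ be $t$-generic. Then $y$ satisfies every link $i>t$. If $y$ satisfies all links, then $u_1^T(\bar y-y)\ge\sqrt\epsilon/3$.*

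*Proof.* The vector $\beta\sum_{i\le t}u_i+\sqrt{1-t\beta^2}\,y^\perp/\|y^\perp\|$ lies in $W_t^\circ$; omit its second part if $y^\perp=0$. Since $t\beta^2\le1/16$, we get $\|y^\perp\|\le1.04R_t$. For $i>t$, it follows that
$$|\alpha_i|\le1.04\beta R_t,\qquad R_i\ge R_t-\beta\sqrt N\,\|y^\perp\|\ge0.74R_t\ge0.$$
The left side of (10) is thus at least $\beta R_t\,(2.96-1.04(2+5\beta))\ge0$.

The same bounds give $E_N\le-R_N/2\le0$. If all links hold, then $E_i\le(1+4\beta)^{i-N}E_N\le0$ for every $i$. Hence $\alpha_i\le R_i$, and
$$R_{i-1}=R_i+\beta\alpha_i\le(1+\beta)R_i.$$
Since $R_0=1$, we have $R_N\ge(1+\beta)^{-N}$. Therefore
$$(1+\beta)u_1^T(y-\bar y)=E_1\le-\tfrac12e^{-5\beta N}\le-\tfrac12\sqrt\epsilon.\qquad\square$$

**Lemma 5.2 (One group).** *Consider a deterministic algorithm that knows $u_1$ and makes at most $pN/16$ queries. With probability at least $0.98$, its output $y$ is infeasible or satisfies $u_1^T(\bar y-y)\ge\sqrt\epsilon/3$.*

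*Proof.* Run the algorithm against an auxiliary oracle that has a *stage* $t$, initially 1. At stage $t<N$, it answers $(j,y)$ as if block $j$ consisted of $\Omega_t$ and the links $i\le t$ with $j_i=j$. If $j=j_t$, it then moves to stage $t+1$. At stage $N$ it is the true oracle.

Before the query that ends stage $t$, the answers depend only on $u_1,\dots,u_t$ and $j_1,\dots,j_{t-1}$. So, conditionally on the past, stage $t$ lasts at least $p/2$ queries with probability at least $1/2$. To reach stage $N$ within the budget, at most $N/8$ of the $N-1$ stages can last that long. By Hoeffding's inequality, this has probability less than $0.01$.

For a query or output $y$ made at stage $t$, let $a$ be the first maximizer of $a^Ty$ over $\mathcal A_t$. Given the past, each $u_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Each of the events
$$|u_i^Ty|>\beta\|y^\perp\|,\qquad|u_i^Ta|>\beta$$
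therefore has probability at most $2e^{-d\beta^2/4}=2e^{-L_g}$. There are at most $2pd^2$ such events. With probability at least $0.99$, none of them occurs.

In that case $a\in\mathcal A_N$, so $a$ is also the first maximizer over $\mathcal A_N$. If $y\ne0$, rescale it to the boundary of $\Omega_t$. It remains $t$-generic, so by (9) and Lemma 5.1 it satisfies every link $i>t$. Thus no such link has a larger value at $y$ than the wall, and this is also true at $y=0$. The auxiliary and true oracles therefore give the same answers.

Finally, suppose that the output is feasible and is made at a stage $t<N$. Since $a\in\mathcal A_N$, it lies in $\Omega_t\subseteq W_t$, and Lemma 5.1 applies. □

*Proof of Theorem 5.1.* Take independent scaled instances in all groups. Write $N^{(g)}$ for the value of $N$ in group $g$. Let $b$ be the concatenation of the vectors $u_1$, divided by $\sqrt G$. It suffices to consider deterministic algorithms on this distribution.

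The problem is separable, so an $\epsilon$-solution is within $\epsilon\sqrt m$ of the optimum in each group. After scaling, the gap in Lemma 5.2 is at least
$$\frac{\beta\sqrt\epsilon}3\ge\frac{\sqrt\epsilon}{3\sqrt m}>\epsilon\sqrt m.$$
Fix the other groups and apply Lemma 5.2 to group $g$. The probability that the algorithm succeeds while making at most $p_gN^{(g)}/16$ queries to this group is at most $0.02$.

Suppose that the algorithm always makes at most $\frac1{32}\sum_gp_gN^{(g)}$ queries. Then, in every run, the groups with at most $p_gN^{(g)}/16$ queries account for at least half of $\sum_gp_gN^{(g)}$. Taking expectations shows that the success probability is at most $0.04$. □

## 6 Conclusions

We developed a constraint-reduced IPM in which the number of tests per block is governed by the square root of the size of its sparsity pattern, apart from a polynomial cost for each pattern. Coupling between the patterns costs only logarithmic factors. In the range described after Theorem 5.1, no black-box method does substantially better.

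The results concern the number of tests. We do not claim a better running time than methods that read the matrices $A_{kj}$, and the lower bound does not apply to such methods.

Two questions remain open. The first is whether the polynomial cost per pattern can be made nearly linear when cutting planes are available. The second is whether $\tilde O(L\sum_j\sqrt{m_j})+\mathrm{poly}(m,L)$ tests suffice when block $j$ has $m_j$ variables and almost every block has its own pattern.

## A Appendix: Proofs

We use two published algorithms.

- **(A1)** Let $D$ be given by a membership oracle, with $r\mathbb B\subseteq D\subseteq[-1,1]^d$. One can sample from the density proportional to $e^{\xi^Tu}$ on $D$ within total variation distance $\delta$. One can also estimate $f(\xi)$ within additive error $\sigma$ with probability $1-\delta$. Both tasks take time polynomial in $d$, $1/\sigma$ and $\log((2+\|\xi\|)/(r\delta))$ [21].
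- **(A2)** Let $\varphi$ be convex and Lipschitz on a ball in $\mathbb R^d$, and suppose that its values are available within error $\sigma/d$. One can find a point whose expected value is at most $\min\varphi+O(\sigma)$. The time is polynomial in $d$ and in the logarithms of $1/\sigma$, the radius and the Lipschitz constant [22, Corollary 1].

*Proof of Lemma 3.3.* By (S4) and the depth assumption, $\xi^*=\nabla F(z)$ has $\|\xi^*\|\le de^\Lambda$. It minimizes the convex, $2\sqrt d$-Lipschitz function
$$\varphi(\xi)=f(\xi)-\xi^Tz.$$
Apply (A2) on the ball of radius $2de^\Lambda$, with values supplied by (A1). Repeat $O(\Lambda)$ times and keep the point $v$ with the best estimated value. With probability at least $1-e^{-\Lambda}/3$,
$$\varphi(v)\le\varphi(\xi^*)+\eta^2/100.$$

The function $f$ is self-concordant, with $\nabla^2f(\xi^*)=\nabla^2F(z)^{-1}$. So $s=\|v-\xi^*\|_z^*$ satisfies $s-\log(1+s)\le\eta^2/100$, which gives $s\le\eta/5$. Put $\hat z=\nabla f(v)$. By (S2) and (S1) applied to $f$, we have $\|\hat z-z\|_z\le\eta$, and the covariances of $\mu_{\hat z}$ and $\mu_z$ agree within a factor $(1-\eta/5)^{-2}$.

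Sample from $\mu_{\hat z}$ by (A1), with total variation errors summing to at most $e^{-\Lambda}/3$. We may then couple the samples with exact ones. Isotropic log-concave distributions have bounded fourth moments in every direction. By Chebyshev's inequality, $O(d^2/\eta^2)$ samples therefore estimate the covariance within a factor $1\pm\eta/20$ with probability $0.9$. Make $O(\Lambda)$ such estimates and choose one that is spectrally close to more than half of them. Except with probability $e^{-\Lambda}/3$, it is within a factor $1\pm\eta/4$. Its inverse is the required $H$. Then draw $n$ further samples.

Finally, $2\hat z-z\in D$ by (S1), so $\hat z$ has depth at least $e^{-\Lambda}/2$. Thus $D$ contains a cube of side $e^{-\Lambda}/\sqrt d$ centered at $\hat z$. Integrating the density of $\mu_{\hat z}$ over this cube and using Jensen's inequality gives
$$e^{F(\hat z)}\le(\sqrt d\,e^\Lambda)^d.$$
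By (S4), the density is at most $e^{d+F(\hat z)}\le e^{2d\Lambda}$. □
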